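\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{A Short Proof of Distributed Stabilization with Separable Strong
Control Contraction Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem addressed is exponential tracking in a network of input-affine
systems by feedback that uses only neighboring states. Stein Shiromoto and
Manchester solved it given a uniformly bounded, block-diagonal metric that
satisfies a structured matrix inequality and is preserved by the input
vector fields. A short proof of their theorem is given here. It rests on one
identity along geodesics. For the input fields the identity is a
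conservation law, and for the drift it shows that feeding back the conserved
quantity stabilizes every closed-loop solution. The original work assumes
that such solutions exist. A separate proposition proves that they do, from
every initial condition, if ties between geodesics are broken suitably.
\end{abstract}

\section{Introduction}

In a large network, each actuator usually has access to a few nearby states
only. Contraction theory \cite{LS} is well suited to this constraint, since
it certifies convergence of trajectories by a pointwise matrix inequality on
which sparsity can be imposed. Control-contraction metrics (CCMs)
\cite{MS14,MS17} make this a convex design method. Stein Shiromoto and
Manchester \cite[Theorem~1]{SM} showed that a CCM which splits over the
nodes, with local multipliers, yields a distributed tracking controller.

The proofs in \cite{SM} and in its extension \cite{SRM} follow
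\cite{MS14,MS17}. A feedback is designed for the linearized dynamics and
integrated along a geodesic, which gives a curve of inputs. These inputs
drive a curve of trajectories, whose energy decays. In \cite{MS17} the
static feedback is then obtained by resetting the curve to a geodesic and
letting the sampling period tend to zero. It is shown to stabilize provided
that the state spends a null set of times on the cut locus of the target,
and \cite{SRM} accordingly states its result for almost all initial
conditions. Geodesics of the CCM can be avoided by propagating other curves
\cite{WYM,dJL}, but the resulting controllers are not static feedback laws.

The contribution of this paper is a proof that needs no curve of inputs, no
curve of trajectories, no sampling limit and no information on the cut
locus. The matrix in the hypothesis is recognized as the derivative, along a
geodesic, of the product of the momentum with a vector field. One
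integration then gives a Lyapunov inequality for the nonlinear network
itself. The geometry used is the existence of minimizing geodesics and their
Euler--Lagrange equation. The controller is simpler too: each node computes
only its own geodesic, and integrates nothing along it.

The ingredients have precedents. Conservation of the momentum of a Killing
field is the theorem of Clairaut and Noether. Geodesic monotonicity and the
first variation are used for observers in \cite{SP}. The Killing condition
underlies differential passivity \cite{FSS}, which is integrated along
segments, for constant metrics, in \cite[Theorem~2.17]{KKS}. The feedback
below is a damping control in the sense of \cite{JQ}. Closest is
\cite[Section~IV-A]{MS17}, where the first variation exhibits the energy as
a control-Lyapunov function. There the existence of an input that decreases
the energy is inferred from the construction described above. Here the
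conservation law replaces that construction.

\textit{Outline.} Section~\ref{sec:problem} states the problem and the facts
needed on geodesics. Section~\ref{sec:main} proves the theorem, and then the
supplement on existence of solutions. Section~\ref{sec:example} gives an
example and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:problem}

\textit{Notation.} The derivative of a matrix function $W$ in the direction
$v$ is $\partial_vW$. A dot denotes differentiation in the time $t$, and a
prime differentiation in the curve parameter $s\in[0,1]$. For a vector field
$g$ and a symmetric $M=W^{-1}$, let
\begin{align*}
 S_g&:=-\partial_gW+\tfrac{\partial g}{\partial x}W
        +W\tfrac{\partial g}{\partial x}^{\!\top},\\
 L_gM&:=\partial_gM+M\tfrac{\partial g}{\partial x}
        +\tfrac{\partial g}{\partial x}^{\!\top}M .
\end{align*}
Since $\partial_gM=-M(\partial_gW)M$, one has $L_gM=MS_gM$.

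Each node $i=1,\dots,N$ of a graph has a state $x_i\in\mathbb R^{n_i}$, an
input $u_i\in\mathbb R^{m_i}$ and a set of neighbors $\mathscr N(i)$. The
vector $\tilde x_i$ collects $x_i$ and the $x_j$ with $j\in\mathscr N(i)$.
The dynamics are $\dot x_i=f_i(\tilde x_i)+B_i(x_i)u_i$ with $f_i,B_i$
smooth or, after stacking,
\begin{equation}\label{eq:net}
 \dot x=f(x)+B(x)u,\qquad B=\operatorname{diag}(B_1,\dots,B_N).
\end{equation}
A \emph{solution} is a locally absolutely continuous function that satisfies
the equation almost everywhere. A \emph{target} $(x^*,u^*)$ is a solution of
\eqref{eq:net} on $[0,\infty)$ with $u^*$ locally essentially bounded.

\begin{problem}\label{pb}
Given $\lambda>0$ and a target, find a constant $C$ and a feedback law
$u=k(t,x)$ with the following properties.
\begin{itemize}
\item[P$_1$.] Every closed-loop solution, from every initial condition,
satisfies
\begin{equation}\label{eq:goal}
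 |x(t)-x^*(t)|\le Ce^{-\lambda t}|x(0)-x^*(0)|,\quad t\ge0 .
\end{equation}
\item[P$_2$.] The component $k_i$ depends only on $\tilde x_i$ and on the
target values $\tilde x_i^*(t)$, $u_i^*(t)$.
\end{itemize}
\end{problem}

Existence of solutions is a standing assumption in \cite{SM}.
Proposition~\ref{prop} will remove it.

\textit{Preliminaries.} Let $M=W^{-1}$ be a smooth symmetric matrix function
on a Euclidean space, with
\begin{equation}\label{eq:bounds}
 \underline mI\preceq M\preceq\overline mI,\qquad
 0<\underline m\le\overline m .
\end{equation}
Let $E(a,b)$ be the infimum of the energy
$\mathcal E(c)=\int_0^1c'^\top M(c)c'\,ds$ over piecewise smooth curves from
$a$ to $b$. Then $\sqrt E$ is the Riemannian distance, and
\begin{equation}\label{eq:equiv}
 \underline m|b-a|^2\le E(a,b)\le\overline m|b-a|^2 .
\end{equation}
Thus $E$ is locally Lipschitz and the metric is complete. By the Hopf--Rinow
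theorem, any two points of a complete connected Riemannian manifold are
joined by a curve of least energy. Such a \emph{minimizer} is smooth, has
constant speed and satisfies the Euler--Lagrange equation
\cite[Chapters~7 and~9]{dC}. In terms of the \emph{momentum} $p:=M(c)c'$,
this equation reads
\begin{equation}\label{eq:EL}
 c'=Wp,\qquad 2v^\top p'=-p^\top(\partial_vW)p\quad\text{for all }v .
\end{equation}

The first variation formula follows. For $v(s)=(1-s)\alpha+s\beta$, the
linear term in the Taylor expansion of $\mathcal E(c+v)$ is the integral of
$2p^\top v'-p^\top(\partial_vW)p=2(p^\top v)'$. Hence
\begin{multline}\label{eq:upper}
 E(a+\alpha,b+\beta)\le E(a,b)+2p(1)^\top\beta-2p(0)^\top\alpha\\
 +O(|\alpha|^2+|\beta|^2).
\end{multline}
Suppose that $a(t)$, $b(t)$ and $E(a(t),b(t))$ are differentiable at some
time. Applying \eqref{eq:upper} to time increments of both signs gives
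\begin{equation}\label{eq:first}
 \dot E=2p(1)^\top\dot b-2p(0)^\top\dot a
\end{equation}
at that time, for \emph{every} minimizer from $a$ to $b$.

\section{Sum-Separable Control-Contraction Metrics}\label{sec:main}

\begin{definition}[\cite{SM}]\label{def}
Let $M$ satisfy \eqref{eq:bounds}. The form $V=\delta^\top M(x)\delta$ is a
\emph{strong CCM} if (i) $L_bM=0$ for each column $b$ of $B$;
(ii) $\delta^\top(L_fM)\delta<-2\lambda V$ whenever $\delta\ne0$ and
$B^\top M\delta=0$; (iii) $\dot V\le-2\lambda V$ along the linearization of
\eqref{eq:net}, for a suitable input variation $\delta_u$. It is
\emph{sum-separable} if $M=\operatorname{diag}(M_1(x_1),\dots,M_N(x_N))$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{SM}}]\label{thm}
Let $\lambda>0$, and let $W=\operatorname{diag}(W_i(x_i))$ and
$R=\operatorname{diag}(\rho_i(\tilde x_i)I_{m_i})$ be smooth, with
$M=W^{-1}$ symmetric and satisfying \eqref{eq:bounds}. Assume that, at every
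point,
\begin{gather}
 T:=S_f-BRB^\top+2\lambda W\prec0,\label{eq:LMI}\\
 S_b=0\quad\text{for each column $b$ of $B$}.\label{eq:Kill}
\end{gather}
Then $M$ defines a sum-separable strong CCM, and Problem~\ref{pb} is
solvable for every target with $C=\sqrt{\overline m/\underline m}$.
\end{theorem}

These are the hypotheses used in the proof in \cite{SM}; compare
\cite[Corollary~1]{SRM}.\footnote{The statement printed in \cite{SM} needs
two corrections. First, it leaves \eqref{eq:bounds} implicit. Without the
bounds, $\dot x_i=1$, $B=0$, $W_i=e^{3\lambda x_i}$ is a counterexample.
Second, with $A_{ij}=\partial f_i/\partial x_j$, the off-diagonal block
$A_{ij}W_j+W_iA_{ji}^\top$ of $T$ is misprinted as
$W_iA_{ij}+A_{ji}^\top W_j$. The printed condition holds with
$\lambda=\frac12$, $B=0$, $W_1=\operatorname{diag}(3,1)$, $W_2=1$ and
$f(x)=\left[\begin{smallmatrix}-1&-3&1\\1&-3&4\\-3&-4&-1
\end{smallmatrix}\right]x$, plus any number of nodes $\dot x_j=-x_j$ with
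$W_j=1$. Yet this matrix has determinant $1$, and so a positive eigenvalue.}

\begin{proof}
Multiplying \eqref{eq:Kill} and \eqref{eq:LMI} by $M$ on both sides gives
(i) and (ii) of Definition~\ref{def}. For (iii), the choice
$\delta_u=-\frac12RB^\top M\delta$ gives
$\dot V+2\lambda V=\delta^\top MTM\delta\le0$. Problem~\ref{pb} is now
solved, independently of these facts, in two steps.

\textit{First step: a conserved quantity.} For each pair $(x_i^*,x_i)$,
select any minimizer $c_i$ of the metric $W_i^{-1}$ from $x_i^*$ to $x_i$.
Let $p_i$ be its momentum and $E_i$ its energy, and put $E=\sum_iE_i$. Since
$W_i$ depends on $x_i$ alone, the stacked pair $(c,p)$ satisfies
\eqref{eq:EL}, and $E=\int_0^1p^\top Wp\,ds$. By \eqref{eq:EL}, every smooth
vector field $g$ satisfies
\begin{equation}\label{eq:key}
 2\big(p^\top g(c)\big)'
 =-p^\top(\partial_gW)p+2p^\top\tfrac{\partial g}{\partial x}Wp
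 =p^\top S_g\,p .
\end{equation}
Taking for $g$ the columns of $B$ and using \eqref{eq:Kill} shows that
\[
 q_i:=B_i(c_i(s))^\top p_i(s)\quad\text{does not depend on }s .
\]
Define the feedback law
\begin{equation}\label{eq:k}
 k_i:=u_i^*-\tfrac12r_iq_i,
\end{equation}
where $r_i$ is the maximum of $|\rho_i|$ on the closed ball with center
$\tilde x_i^*$ and radius $C|\tilde x_i-\tilde x_i^*|$. It satisfies P$_2$.
The ball contains the curve $\tilde c_i$, because
$\underline m|c_j(s)-x_j^*|^2\le E_j\le\overline m|x_j-x_j^*|^2$ for every
$j$. Hence $\rho_i(\tilde c_i(s))\le r_i$.

\textit{Second step: decay of the energy.} Take $g=f$ in \eqref{eq:key},
apply \eqref{eq:LMI} and integrate over $[0,1]$:
\begin{equation}\label{eq:drift}
 2p(1)^\top f(x)-2p(0)^\top f(x^*)\le-2\lambda E+\sum_ir_i|q_i|^2 .
\end{equation}
Along a closed-loop solution each $E_i$ is locally absolutely continuous, so
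\eqref{eq:first} applies at almost every time. As $q_i$ has the same value
at both ends of $c_i$, \eqref{eq:drift} and \eqref{eq:k} give
\begin{align*}
 \dot E&=2p(1)^\top f(x)-2p(0)^\top f(x^*)+2\sum_iq_i^\top(k_i-u_i^*)\\
       &\le-2\lambda E .
\end{align*}
Thus $e^{2\lambda t}E$ is nonincreasing, and \eqref{eq:equiv} yields
\eqref{eq:goal}.
\end{proof}

The second step uses only $r_i\ge\int_0^1\rho_i(\tilde c_i)\,ds$. Since
$q_i$ is conserved, equality turns \eqref{eq:k} into the path-integral
controller of \cite{SM}. The proof therefore covers that controller as well.

Both controllers may jump where minimizers are not unique, so the existence
of solutions assumed in \cite{SM} is not automatic. The next result supplies
it. Its compactness argument is adapted from Bressan, Cellina and Colombo
\cite{BCC}. Related uses of semiconcavity appear in feedback design
\cite{Rif} and in the selection of velocities on shocks \cite{KS}.

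\begin{proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm}, let node $i$ select among its
minimizers one that maximizes
\begin{equation}\label{eq:tie}
 2p_i(1)^\top f_i(\tilde x_i)-2p_i(0)^\top f_i(\tilde x_i^*)
 -\tfrac12r_i|q_i|^2 .
\end{equation}
Then \eqref{eq:k} solves Problem~\ref{pb}, and the closed loop has a
solution on $[0,\infty)$ from every initial condition.
\end{proposition}

\begin{proof}
Write $z_i=(x_i^*,x_i)$, and let $\Xi_i(z_i)$ be the set of vectors
$\xi=(-2p_i(0),2p_i(1))$ given by minimizers. Constant speed means
$p_i^\top W_ip_i\equiv E_i$, so $c_i$, $c_i'$ and $p_i$ are bounded when
$z_i$ is. Thus $\Xi_i$ is locally bounded, and the constant in
\eqref{eq:upper} is uniform on bounded sets. The graph of $\Xi_i$ is closed,
because $E_i$ is continuous and solutions of \eqref{eq:EL} depend
continuously on their initial data. In particular \eqref{eq:tie} attains its
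maximum. The rule uses only $\tilde x_i$ and $\tilde x_i^*$, so P$_2$ holds.
So does P$_1$, since \eqref{eq:first} is valid for every minimizer.

Define the following functions, both continuous in $z$:
\begin{align*}
 F_i(t,z)&=\begin{bmatrix}f_i(\tilde x_i^*)+B_i(x_i^*)u_i^*(t)\\
                    f_i(\tilde x_i)+B_i(x_i)u_i^*(t)\end{bmatrix},\\
 G_i(z)&=\frac{\sqrt{r_i}}2\begin{bmatrix}0\\B_i(x_i)\end{bmatrix}.
\end{align*}
By conservation of $q_i$, expression \eqref{eq:tie} equals
$H_i(\xi):=\xi^\top F_i-\frac12|G_i^\top\xi|^2$. The target and the closed
loop together form the system
\begin{equation}\label{eq:z}
 \dot z_i=F_i-G_iG_i^\top\hat\xi_i,
\end{equation}
where $\hat\xi_i\in\Xi_i(z_i)$ is the selected maximizer of $H_i$.

\textit{First step: approximation.} Divide a time interval $\mathcal I$ into
cells of length $h$, and solve
\[
 \dot z_i^h=F_i(t,\bar z^h)-G_i(\bar z^h)w_i^h,\qquad
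 w_i^h=G_i(\bar z^h)^\top\xi_i^h .
\]
Here $\bar z^h$ is the value of $z^h$ at the start of the current cell, and
$\xi_i^h\in\Xi_i(\bar z_i^h)$ is constant on the cell. For $\mathcal I$
short enough, the $z^h$ stay within distance one of the initial point and
are uniformly Lipschitz. Along a sequence $h\to0$, therefore, $z^h\to z$
uniformly and $w_i^h\to w_i$ weakly in $L^2(\mathcal I)$, with
$\dot z_i=F_i(t,z)-G_i(z)w_i$.

Let $\Delta_i$ be the increment of $E_i(z_i)$ over $\mathcal I$. Summing
\eqref{eq:upper} over the cells gives
\[
 \liminf\int_{\mathcal I}(\xi_i^h)^\top\dot z_i^h\,dt\ge\Delta_i .
\]
Every cluster point of $\xi_i^h(t)$ lies in $\Xi_i(z_i(t))$. So
\eqref{eq:first} and dominated convergence give
$\int_{\mathcal I}(\xi_i^h)^\top\dot z_i\,dt\to\Delta_i$. Subtracting, and
using $\dot z_i-\dot z_i^h=G_i(\bar z^h)(w_i^h-w_i)+o(1)$ in $L^2$, one finds
\[
 \limsup\int_{\mathcal I}(w_i^h)^\top(w_i^h-w_i)\,dt\le0 .
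\]
Hence $w_i^h\to w_i$ strongly in $L^2$, and almost everywhere along a
subsequence. For almost every $t$ it follows that $w_i=G_i^\top\xi_i$ for
some $\xi_i\in\Xi_i(z_i(t))$.

\textit{Second step: identification.} For almost every $t$, expanding the
quadratic $H_i$ about $\xi_i$ gives
\begin{align*}
 0&\le H_i(\hat\xi_i)-H_i(\xi_i)\\
  &=(\hat\xi_i-\xi_i)^\top\dot z_i-\tfrac12|G_i^\top(\hat\xi_i-\xi_i)|^2 .
\end{align*}
The first term of the last line vanishes by \eqref{eq:first}. Thus
$w_i=G_i^\top\hat\xi_i$, and $z$ solves \eqref{eq:z} on $\mathcal I$. Its
starred part is the target, by uniqueness for \eqref{eq:net} with the input
$u^*$. On any bounded time interval, \eqref{eq:goal} confines $z$ to a fixed
bounded set. The construction can therefore be repeated there with intervals
$\mathcal I$ of a fixed length, and it yields a solution on $[0,\infty)$.
\end{proof}

\section{Illustration}\label{sec:example}

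Take the path graph on three nodes, with $x_i\in\mathbb R^2$ and
\[
 \dot x_i=-x_i+(\omega_i(\tilde x_i)+u_i)Jx_i,\qquad
 M_i=I+\frac{3x_ix_i^\top}{1+|x_i|^2},
\]
where $J$ is the rotation by $\pi/2$ and the $\omega_i$ are smooth scalar
functions. The bounds \eqref{eq:bounds} hold with $\underline m=1$ and
$\overline m=4$. Rotations preserve $M_i$, which gives \eqref{eq:Kill}. Put
$\sigma_i=B_i^\top M_i\delta_i=(Jx_i)^\top\delta_i$. Since $M_i$ is
nondecreasing along rays from the origin and
$\sum_i|\tilde\delta_i|^2\le3V$,
\begin{align*}
 \delta^\top(L_fM)\delta
 &\le-2V+2\sum_i\sigma_i\nabla\omega_i^\top\tilde\delta_i\\
 &\le-V+3\sum_i|\nabla\omega_i|^2\sigma_i^2 .
\end{align*}
So \eqref{eq:LMI} holds with $\rho_i=3|\nabla\omega_i|^2$ and any
$\lambda\in(0,\frac12)$. The conserved quantity $q_i=(Jc_i)^\top c_i'$ is
the angular momentum of the geodesic.

Ties occur in this example. Let $x_i=-x_i^*$ have a large norm $\ell$. A
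geodesic with $q_i=0$ stays on a line through the origin. The segment
between the two points has length asymptotic to $4\ell$, whereas a half
circle has length $\pi\ell$. Hence every minimizer has $q_i\ne0$, and its
mirror image is a minimizer with the opposite $q_i$. Theorem~\ref{thm} and
Proposition~\ref{prop} cover such initial conditions.

\section{Conclusion \& Perspectives}\label{sec:end}

The theorem of \cite{SM} follows from applying \eqref{eq:key} once to the
input fields and once to the drift. The argument depends on the Killing
condition \eqref{eq:Kill}, so it does not cover the more general
inequalities of \cite[Theorem~1]{SRM}. Uniqueness of closed-loop solutions
is not claimed. It would be of interest to know whether a local selection
rule such as \eqref{eq:tie} is available without \eqref{eq:Kill}.

\end{document}
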